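# Online Classification with Paid Experts on Adversarial Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner who pays each of $K$ experts one of $N$ prices, aggregates their votes, and is charged for both payments and mistakes. Earlier guarantees assume that an expert's accuracy is the same on every task, and they compare the learner with an upper bound on the optimal error. We let an adversary choose new accuracies in every round, subject only to no expert being worse than a coin. Our benchmark is the exact zero-one cost of the best payments and weighted majority vote in hindsight. Against votes whose Euclidean-normalized weights are at most $\tau$, a polynomial-time algorithm has regret $\tilde O(\sqrt{KNT})+O(\tau T)$. With another tuning it is $(1+\tilde O(\tau))$-competitive. For simple majority, $\tau=K^{-1/2}$. The first regret term is minimax optimal up to logarithms. The second is optimal for polynomial-time learners unless $\mathrm{NP}\subseteq\mathrm{BPP}$, although an inefficient learner avoids it on the hard instances. No comparable guarantee exists if experts can be worse than a coin by $O(K^{-1/2})$.

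## 1 Introduction

In online classification with paid experts, introduced by van der Hoeven et al. (2023), a learner repeatedly buys binary votes and combines them into a prediction. Expert $j$, when paid $c$, is correct with an unknown probability $p_j(c)$, and the function $p_j$ is called its productivity. For Lipschitz productivities, those authors prove regret $O(K^2(\ln T)\sqrt T)$ against the per-round benchmark
$$\min_{c}\Big\{e^{-2\sum_j(p_j(c_j)-1/2)^2}+\lambda\sum_jc_j\Big\},$$
where $\lambda$ converts payments into mistakes.

This formulation needs every task to be equally hard. Suppose that half of the tasks are trivial and the other half leave every expert guessing. Each expert then has accuracy $3/4$, and the formula predicts an error that is exponentially small in $K$. The true error is $1/4$ however many experts are hired. Whenever tasks differ, mistakes are correlated, and the value of paying an expert depends on which tasks the others already solve. Average accuracies do not contain this information.

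We ask whether the optimal trade-off can still be learned, efficiently and for the true loss. We allow arbitrary productivities $p_{t,j}$ in each round $t$, and they are never revealed. We assume that the experts are *competent*, meaning that $p_{t,j}(c)\ge1/2$ always. The learner's expected cost is
$$\mathrm{ALG}=\mathbb E\sum_{t=1}^T\Big(\mathbb 1[\hat y_t\ne y_t]+\lambda\sum_{j=1}^Kc_{t,j}\Big).$$
Let $\mathrm{err}_t(c,w)$ be the exact error probability in round $t$ of the vote with payments $c$ and weights $w$. For a set $\mathcal C$ of $N$ prices and $\tau\ge K^{-1/2}$, define
$$\mathrm{OPT}_\tau=\min_{c\in\mathcal C^K,\ w\in\mathcal W_\tau}\sum_{t=1}^T\big(\mathrm{err}_t(c,w)+\lambda\|c\|_1\big),\qquad \mathcal W_\tau=\{w\in[0,\tau]^K:\|w\|_2=1\}.$$
The regret is $R_T=\mathrm{ALG}-\mathrm{OPT}_\tau$. The class $\mathcal W_\tau$ contains, for example, the majority vote of every committee with at least $\tau^{-2}$ members.

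There are $N^K$ payment vectors, only one of which is observed per round, and the loss is not convex. Even with full information, competing with halfspaces on arbitrary data is intractable under standard assumptions (Guruswami and Raghavendra, 2009; Daniely, 2016). Our main result, which follows from Theorem 4.4, shows that competence overcomes these obstacles.

**Theorem 1.1.** *There is an absolute constant $C$ such that PIVOT (Algorithm 1), suitably tuned, runs in polynomial time and satisfies the following for all sequences of labels and competent productivities.*

1. *If $C\tau\ln^3(2K)\le1$ and $T\ge KN$, then*
$$R_T=\tilde O\big(\sqrt{KNT}\big)+O(\tau T).$$
2. *If $C\tau\ln^3(2KT)\le\varepsilon\le1$, then*
$$\mathrm{ALG}\le(1+\varepsilon)\,\mathrm{OPT}_\tau+\tilde O(KN/\varepsilon).$$

*The hidden factors do not depend on $\lambda$.*

Section 5 shows that the first bound is tight.

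- Every learner has regret $\Omega(\sqrt{KNT})$, even when all tasks are identical.
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time learner has regret $\Omega(\tau T)$ at polynomial horizons, whatever aggregation rule it uses.
- Without competence, regret can be a constant fraction of $T$ beyond any given polynomial horizon.

Section 6 shows that the term $\tau T$ is computational: on the hard instances, an inefficient learner has regret $\mathrm{poly}(K)\,T^{17/18}$. Section 4 extends the upper bound to continuous payments, to observed contexts, and, for weak experts, to all weighted majority votes.

### 1.1 Related Work

The closest work is van der Hoeven et al. (2023), who leave efficiency, the dependence on $K$, and context-dependent accuracy as open questions. Their theorem is not a special case of ours, since it allows experts who are consistently wrong and committees dominated by a few members. Merlis et al. (2026) and Kim et al. (2026) study linear and logistic regression with paid noisy features. Their data are i.i.d., the payment is a scalar, and the loss is convex in the predictor.

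For identical tasks, the Bayes rule is a weighted majority vote (Nitzan and Paroush, 1982), whose error is analyzed by Berend and Kontorovich (2013). Shah et al. (2021) study task-dependent accuracies in crowd labeling, and competence is their condition (R1). They recover unknown labels assuming that workers and tasks can be ranked. We observe labels, choose payments, and assume no ranking.

Our problem is a combinatorial bandit with a nonlinear loss. With bandit feedback, such problems generally have regret exponential in $K$ (Han et al., 2021). Learning from partially observed attributes is tractable for the square loss (Cesa-Bianchi et al., 2011), but competing with the best subset of attributes is hard (Foster et al., 2016).

Under competence, the accuracy of an unweighted majority of fixed size is a concave coverage function. Barman et al. (2021) give tight offline approximation ratios for such functions, and our term $\tau T$ is an analogue of their rounding loss. Dughmi et al. (2011) also obtain convexity from randomized rounding. We must additionally learn weights from partial feedback, and our hardness result must cover learners that do not use a weighted vote.

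We use several known tools. The Gaussian tail appears as a classification loss in Germain et al. (2009). Weighted entropies appear in multi-scale online learning (Bubeck et al., 2019). Our tail estimates use Cramér's method of exponential tilting.

## 2 Preliminaries

Fix $\lambda\ge0$ and a set $\mathcal C\subset[0,1]$ of $N$ prices. Before play, an adversary chooses labels $y_t\in\{-1,1\}$ and functions $p_{t,j}:\mathcal C\to[0,1]$. In round $t$ the learner pays $c_{t,j}\in\mathcal C$ to each expert and receives independent votes $Z_{t,j}\in\{-1,1\}$ with
$$\mathbb P(Z_{t,j}=y_t)=p_{t,j}(c_{t,j}).$$
It predicts $\hat y_t$ and then sees $y_t$. Independence holds only given the task, so mistakes may be strongly correlated across the sequence. We write $\mathcal F_t$ for the history before round $t$.

We call $\gamma_{t,j}(c)=2p_{t,j}(c)-1$ the *advantage*. Competence says that it is nonnegative, and we assume this through Section 4. The vote with weights $w$ predicts $\operatorname{sign}\sum_jw_jZ_{t,j}$ and breaks ties with a coin.

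Let $G$ denote a standard normal variable, $\phi$ its density, and $\psi(m)=\mathbb P(G>m)$. We use Mills' bound $\phi(m)\le(1+m)\psi(m)$ for $m\ge0$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of logarithms of $K$, $N$ and $T$. As usual, we treat real arithmetic and convex minimization as exact.

The following heuristic motivates the algorithm. Draw a price and a weight $(c_j,v_j)$ independently for each expert, with $\sum_j\mathbb Ev_j^2=1$. If the weights are small, the margin $y_t\sum_jv_jZ_{t,j}$ is roughly normal with unit variance and mean
$$m=\sum_j\mathbb E[v_j\gamma_{t,j}(c_j)].$$
The error is therefore roughly $\psi(m)$. The mean $m$ is linear in the sampling distributions, and competence keeps it in $[0,\infty)$, where $\psi$ is convex. So the zero-one cost is approximately convex, jointly in the randomized payments and weights.

To exploit this we need the gradient, which contains the factor $\phi(m)$. This is the density of the margin at zero, and we must estimate it from one draw of a margin that may have no density. An additive error of order $\tau$ is too large, because the gradient is multiplied by means as large as $\sqrt K$. We need a small *relative* error.

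## 3 Algorithm

PIVOT has parameters $\tau$, $\beta\in(0,1]$ and $\delta\in(0,1/2]$. Set
$$M=4\sqrt{\ln(K/\delta)},\qquad \eta=\frac{\beta}{KNM^5},\qquad g(s)=e^{-M^2s^2/2}\,\frac{\sin(2M^2s)}{\pi s}.$$
The even function $g$ serves as a smooth substitute for a point mass at zero.

Weights lie in $\mathcal V=\{0,\tau/K,2\tau/K,\dots,\tau\}$. Let $\mathcal X$ be the polytope of nonnegative arrays indexed by $[K]\times\mathcal C\times\mathcal V$ such that
$$\sum_{c,v}x(j,c,v)=1\quad\text{for each }j,\qquad\sum_{j,c,v}v^2x(j,c,v)\le1+\tau^2.$$

**Algorithm 1 (PIVOT).** For $t=1,\dots,T$:

1. Let $x_t$ minimize over $\mathcal X$
$$\sum_{j,c,v}x(j,c,v)\Big(\lambda tc+v\sum_{s<t}A_{s,j}(c)+\frac{v^2+1/K}{\eta}\ln x(j,c,v)\Big).$$
Put $q_{t,j}(c)=\sum_vx_t(j,c,v)$ and $\sigma_t^2=1+\tau^2-\sum_{j,c,v}v^2x_t(j,c,v)$.
2. Independently for each $j$, draw $(c_{t,j},v_{t,j})$ from $x_t(j,\cdot,\cdot)$, pay $c_{t,j}$, and receive $Z_{t,j}$.
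3. Draw a fresh standard normal $G_t$ and predict the sign of $s_t=\sum_jv_{t,j}Z_{t,j}+\sigma_tG_t$.
4. Observe $y_t$. For all $j$ and $c$, set $g_{t,j}=g(s_t-v_{t,j}Z_{t,j})$ and
$$A_{t,j}(c)=\big(|g_{t,j}|-g_{t,j}y_tZ_{t,j}\big)\frac{\mathbb 1[c_{t,j}=c]}{q_{t,j}(c)}-|g_{t,j}|.$$

Step 1 is a convex program in $O(K^2N)$ variables. The factor $g_{t,j}$ is appreciable only when the other votes are nearly tied, so each expert is judged on the tasks where it could be pivotal.

The terms $|g_{t,j}|$ cancel in expectation. They keep $A_{t,j}$ bounded from below, which removes the need for forced exploration and the payments it would cost.

## 4 Analysis

Throughout this section we assume $C_0\tau M^6\le1$ for a sufficiently large absolute constant $C_0$. Write $\nu=\delta/K=e^{-M^2/16}$. Proofs not given here are in Appendix A.

**Step 1: Approximate the margin with small relative error.** Call $S=\sum_jX_j+\sigma G$ a *regular sum* if its terms are independent and
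$$|X_j|\le\tau,\qquad\mathbb EX_j\ge0,\qquad1\le\sigma^2+\sum_j\mathbb EX_j^2\le1+\tau^2.$$
Given $\mathcal F_t$, the learner's margin $y_ts_t$ is a regular sum, and it remains one when a single expert is removed. The margin of any vote in $\mathcal W_\tau$ is also regular.

**Lemma 4.1.** *Let $S$ be a regular sum with mean $m$. If $m\le M$, then*

- *(a) both $\mathbb P(S<0)$ and $\mathbb P(S\le0)$ equal $\psi(m)\big(1+O(\tau(1+m)^3)\big)$;*
- *(b) $\mathbb Eg(S)=\phi(m)\big(1+O(\tau(1+m)^3)\big)+O(\nu)$;*
- *(c) $\mathbb Eg(S)^2=O(M^4\phi(m))$.*

*If $m\ge M-1$, then $\mathbb P(S\le0)$, $\mathbb E|g(S)|$ and $\mathbb Eg(S)^2$ are all $O(\nu)$.*

**Step 2: Reduce the mistakes to a linear loss.** Put $\hat\ell_t(j,c,v)=vA_{t,j}(c)$ and $\bar g_{t,j}=\mathbb E[g_{t,j}\mid\mathcal F_t]$. Given $\mathcal F_t$, the variable $g_{t,j}$ is independent of the price, weight and vote of expert $j$. Hence
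$$\ell_t(j,c,v):=\mathbb E[\hat\ell_t(j,c,v)\mid\mathcal F_t]=-\bar g_{t,j}\,v\,\gamma_{t,j}(c).\tag{1}$$

Fix $c^*\in\mathcal C^K$ and $w\in[0,\tau]^K$ with $\|w\|_2\le1$, and let $m_t^*=\sum_jw_j\gamma_{t,j}(c_j^*)$. Let $x^*$ pay $c^*$ and round each $w_j$ without bias to its neighbors in $\mathcal V$. Rounding adds at most $K(\tau/K)^2\le\tau^2$ to the total second moment, so $x^*\in\mathcal X$.

**Lemma 4.2.** *Let $e_t=\mathbb P(\hat y_t\ne y_t\mid\mathcal F_t)$. Then*
$$e_t\le\psi(m_t^*)+\langle\ell_t,x_t-x^*\rangle+O\big(\tau\min\{1,M^5e_t\}+\delta\big),$$
*and $\mathbb E[g_{t,j}^2\mid\mathcal F_t]=O(M^5e_t+\delta)$ for every $j$.*

**Step 3: Bound the linear regret.** Prices are known in advance, so the algorithm includes the current round's payment in its objective. The following form of the standard regularized-leader bound shows that payments then contribute no variance.

**Lemma 4.3.** *Let $\mathcal Y\subset[0,1]^n$ be a polytope containing a strictly positive point, and let $\Psi(x)=\sum_i\omega_ix_i\ln x_i$ with $\omega_i>0$. Let $x_t$ minimize*
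$$\Big\langle\sum_{s\le t}\kappa_s+\sum_{s<t}\hat\ell_s,\ x\Big\rangle+\frac{\Psi(x)}\eta$$
*over $\mathcal Y$. If $\eta\hat\ell_{t,i}\ge-\omega_i$ for all $t$ and $i$, then every $x^*\in\mathcal Y$ satisfies*
$$\sum_{t=1}^T\langle\kappa_t+\hat\ell_t,x_t-x^*\rangle\le\frac{\max_{\mathcal Y}|\Psi|}{\eta}+\eta\sum_{t=1}^T\sum_i\frac{x_{t,i}\hat\ell_{t,i}^2}{\omega_i}.$$

**Step 4: Combine the bounds.**

**Theorem 4.4.** *Let $E_T$ be the expected number of mistakes of PIVOT. For all $c^*$ and $w$ as in Step 2,*
$$\mathrm{ALG}\le\sum_{t=1}^T\big(\psi(m_t^*)+\lambda\|c^*\|_1\big)+O\Big(\beta E_T+\tau\min\{T,M^5E_T\}+\frac{KNM^5\ln(2KN)}\beta+\delta T\Big).$$

*Proof.* Apply Lemma 4.3 with $\kappa_t(j,c,v)=\lambda c$ and $\omega(j,c,v)=v^2+1/K$. Its hypothesis holds because $A_{t,j}(c)\ge-M^2$ and $v/(v^2+1/K)\le\sqrt K/2$.

There are $n=KN(K+1)$ coordinates. Since $x\ln(1/x)\le x\ln n+1/n$ and $\sum_i\omega_ix_i\le3$ on $\mathcal X$, we have $\max|\Psi|=O(\ln(2KN))$.

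Next, $A_{t,j}(c)^2\le g_{t,j}^2\big(4\cdot\mathbb 1[c_{t,j}=c]/q_{t,j}(c)^2+1\big)$. The conditional mean of the variance term in round $t$ is therefore at most
$$\eta\sum_{j,c}q_{t,j}(c)\,\mathbb E[A_{t,j}(c)^2\mid\mathcal F_t]\le5\eta N\sum_j\mathbb E[g_{t,j}^2\mid\mathcal F_t]=O(\beta e_t+\delta).\tag{2}$$
Take expectations, use (1), and add the first inequality of Lemma 4.2 over all rounds. ∎

*Proof of Theorem 1.1.* Let $(c^*,w)$ attain $\mathrm{OPT}_\tau$ and write $e_t^*=\mathrm{err}_t(c^*,w)$. Lemma 4.1(a) and the bound $\psi(M)\le\delta$ give
$$\psi(m_t^*)\le e_t^*+O\big(\tau\min\{1,M^3e_t^*\}+\delta\big).$$
For part 1, take $\delta=1/(2K)\le\tau$ and $\beta=\sqrt{KN/T}$, and use $E_T\le T$.

For part 2, take $\delta=1/(2T)$ and $\beta=\varepsilon/C$. As $E_T\le\mathrm{ALG}$, we obtain
$$\big(1-O(\varepsilon/C)\big)\mathrm{ALG}\le\big(1+O(\varepsilon/C)\big)\mathrm{OPT}_\tau+\tilde O(KN/\varepsilon).$$
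This suffices when $C$ is large. ∎

**Step 5: Enlarge the benchmark.**

**Corollary 4.5.** *Suppose $C\tau\ln^3(2K)\le1$.*

- *(a) Weak experts. If all advantages are at most $\tau^2$, the bound of Theorem 1.1(1) holds against all weighted majority votes, with no restriction on the weights.*
- *(b) Continuous payments. Suppose prices range over $[0,1]$, each $p_{t,j}$ is $L$-Lipschitz with $L\ge1$, and $T\ge CLK^{3/2}$. Then regret $\tilde O(\sqrt K\,L^{1/3}T^{2/3})+O(\tau T)$ is attainable in polynomial time.*
- *(c) Contexts. Suppose an arbitrary context is shown before each round. Let $\Pi$ be a finite class of maps from contexts to $\mathcal C^K\times\mathcal W_\tau$, and let $T\ge KN\ln(3|\Pi|)$. Then regret $\tilde O\big(\sqrt{KNT\ln(3|\Pi|)}\big)+O(\tau T)$ against $\Pi$ is attainable in time polynomial in $K$, $N$ and $|\Pi|$ per round.*

When all tasks are identical, the benchmark in (a) is the Bayes-optimal cost.

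## 5 Lower Bounds

In this section $\lambda=0$. Taking any $\lambda\le1/(KT)$ changes the regret by at most one. All three results allow the learner to aggregate votes in any way.

**Theorem 5.1.** *Let $K\ge3$ be odd, $N\ge4$ and $T\ge KN$. Every learner has regret $\Omega(\sqrt{KNT})$ against simple majority, for some competent productivities that do not depend on $t$. In the setting of Corollary 4.5(b), the lower bound is $\Omega(\sqrt K\,L^{1/3}T^{2/3})$.*

The term $\tau T$ comes from sampling the experts independently. A well-chosen committee can spread its knowledge evenly over the tasks, while a random one fluctuates. Removing these fluctuations is a constraint satisfaction problem.

**Theorem 5.2.** *There is a constant $\varepsilon_0>0$ with the following property. Fix a rational $a\in(0,1/2]$ and a polynomial $T=T(K)$, and let $\tau=K^{-a}$ and $N=2$. Suppose a polynomial-time learner has $R_T\le\varepsilon_0\tau T$ for all large $K$ and all sequences with productivities in $\{1/2,3/4\}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

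Since $\mathrm{OPT}_\tau\le T$, this also excludes a competitive ratio of $1+\varepsilon_0\tau/2$ with an additive term $\mathrm{poly}(K)\,T^{1-\Omega(1)}$. The range of $\varepsilon$ in Theorem 1.1(2) is thus optimal up to logarithmic factors.

Finally, even a vanishing violation of competence is too much.

**Theorem 5.3.** *For every odd $d$ there is $\varepsilon_d>0$ such that the following holds for all large odd multiples $K$ of $d$, all $N$, and all $T\le\varepsilon_d^2N^d$. Every learner has regret at least $\varepsilon_dT$ against simple majority on some sequence whose advantages are $\pm K^{-1/2}$.*

Taking $N=K$ and $d$ large excludes every bound of the form $\mathrm{poly}(K,N)\,T^{1-\Omega(1)}+O(\tau T)$, regardless of running time.

## 6 Alternative Approaches

One can treat each payment vector as a bandit arm. This removes the term $\tau T$, but the regret then scales with $\sqrt{N^KT}$. For a fixed number of prices, a Fourier estimate avoids the exponential dependence on $K$.

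**Theorem 6.1.** *If all productivities lie in $[1/4,3/4]$, an inefficient learner has regret*
$$(1+\lambda)\,\mathrm{poly}(K,\ln N)\;T^{1-1/(6N+6)}$$
*against all payments and all weighted majority votes.*

The instances of Theorem 5.2 satisfy this assumption with $N=2$. On them, average regret $o(\tau)$ is attainable in polynomially many rounds, but not in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Future Work

We have determined the regret of efficient learners on adversarial tasks, up to logarithmic factors, for competent experts and well-spread weights. The main case left open is a committee with a few strong members and a large weak crowd. Its error is not convex in the crowd's mean margin.

Our lower bounds use productivities that are not monotone in the payment, and we do not know whether monotonicity permits better guarantees. It would also be interesting to treat more than two labels, and experts who act strategically to influence their future payments.

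## A Proof Details

### Proof of Lemma 4.1

Write $\mu_j=\mathbb EX_j$ and $b_j=\mathbb EX_j^2$. For complex $\zeta$ with $|\zeta|\le4M^2$, the product $\tau|\zeta|$ is small, and
$$\mathbb Ee^{\zeta X_j}=1+\zeta\mu_j+\zeta^2b_j/2+O(\tau b_j|\zeta|^3).$$
Take logarithms and sum over $j$. Since $0\le\mu_j\le\tau$, we have $\sum_j\mu_j^2\le\tau m$. Thus
$$\mathbb Ee^{\zeta S}=\exp\big(\zeta m+\zeta^2/2+r(\zeta)\big),\qquad|r(\zeta)|=O\big(\tau(1+m)|\zeta|^2+\tau|\zeta|^3\big),\tag{3}$$
with $r$ analytic. If $m\le M$, then $|r|\le1$ on the whole disc.

For $0\le u\le M$, completing the square gives $e^{-M^2s^2/2}\le2e^{-us}$. Therefore
$$|g(s)|\le2M^2e^{-us},\qquad g(s)^2\le2M^4e^{-us}.\tag{4}$$

*Large mean.* The inequality $e^z\le1+z+\frac34z^2$ for $|z|\le1$ gives $\mathbb Ee^{-uS}\le e^{-um+u^2}$. For $m\ge M-1$ and $u=M/2$, this is at most $e^{-M^2/4+M/2}$. Markov's inequality and (4) prove the last assertion of the lemma. From now on let $m\le M$.

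*Part (a).* Tilt the law by $e^{-mS}/\mathbb Ee^{-mS}$. The summands remain independent, the bounded ones remain bounded, and the Gaussian one remains Gaussian. By (3), the tilted mean of $S$ is $r'(-m)$ and its variance is $1+r''(-m)$. Cauchy's estimates on the disc of radius $1+m$ around $-m$ give
$$r'(-m)=O(\tau(1+m)^2),\qquad r''(-m)=O(\tau(1+m)).$$
By the Berry–Esseen theorem, the tilted law of $S$ is within $O(\tau(1+m)^2)$ of $N(0,1)$ in Kolmogorov distance.

The function $e^{ms}\mathbb 1[s\le0]$ has total variation at most $2$. Its standard normal mean is $e^{m^2/2}\psi(m)=\Omega(1/(1+m))$. Undoing the tilt gives
$$\mathbb P(S\le0)=e^{-m^2/2+r(-m)}\Big(e^{m^2/2}\psi(m)+O(\tau(1+m)^2)\Big),$$
which is the claim. The strict inequality is treated in the same way.

*Part (b).* For an independent standard normal $G'$,
$$g(s)=\frac1{2\pi}\,\mathbb E\int_{MG'-2M^2}^{MG'+2M^2}e^{i\theta s}\,d\theta.$$
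The event $|G'|>M$ contributes $O(M^2e^{-M^2/2})=O(\nu)$ to $\mathbb Eg(S)$. Off this event, both endpoints have modulus between $M^2$ and $3M^2$.

Move the path of integration of the entire function $\mathbb Ee^{\zeta S}$ from $\zeta=i\theta$ to $\zeta=-m+i\theta$. On the two connecting segments, (3) bounds the integrand by $e^{1-M^4/2}$, so they contribute $O(\nu)$. On the new path the integrand equals
$$e^{-m^2/2}e^{-\theta^2/2}\Big(1+O\big(\tau(1+m)^3(1+|\theta|)^3\big)\Big).$$
Integrating over an interval that contains $[-M^2,M^2]$ proves (b).

*Part (c).* Use (4) with $u=m$, together with $\mathbb Ee^{-mS}\le e^{1-m^2/2}$ from (3). ∎

### Proof of Lemma 4.2

Condition on $\mathcal F_t$ and drop the index $t$. Let
$$\mu_j=\sum_{c,v}x(j,c,v)\,v\,\gamma_j(c),\qquad\mu_j^*=w_j\gamma_j(c_j^*),\qquad m=\sum_j\mu_j.$$
Then $\mu_j,\mu_j^*\in[0,\tau]$, and $m,m^*\le2\sqrt K$ by Cauchy–Schwarz. By (1),
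$$\langle\ell,x-x^*\rangle=\sum_j\bar g_j(\mu_j^*-\mu_j).$$
Since $g$ is even, $g_j$ is $g$ applied to a regular sum with mean $m-\mu_j$.

If $m>M$, Lemma 4.1 shows that $e$, $\bar g_j$ and $\mathbb Eg_j^2$ are $O(\nu)$. Both claims follow because $\nu\sqrt K\le\delta$.

Suppose $m\le M$. We have $\phi(m-\mu_j)=\phi(m)(1+O(\tau m))$. By Lemma 4.1(b), there is $\rho=O(\tau(1+m)^3)$ with $\rho\le1$ such that $|\bar g_j-\phi(m)|\le\rho\phi(m)+O(\nu)$ for all $j$. As $\mu_j$ and $\mu_j^*$ are nonnegative,
$$\langle\ell,x-x^*\rangle\ge(1-\rho)\,\phi(m)(m^*-m)-2\rho m\phi(m)-O(\delta).$$
Convexity of $\psi$ on $[0,\infty)$ gives $\phi(m)(m^*-m)\ge\psi(m)-\psi(m^*)$. Combining this with Mills' bound and Lemma 4.1(a),
$$e\le\psi(m^*)+\langle\ell,x-x^*\rangle+O\big(\tau(1+m)^5\psi(m)+\delta\big).$$
The quantity $(1+m)^5\psi(m)$ is bounded by an absolute constant. It is also $O(M^5e)$, since $\psi(m)\le2e$. This proves the first claim.

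For the second, Lemma 4.1(c) and Mills' bound give $\mathbb Eg_j^2=O(M^4\phi(m))=O(M^5e)$. ∎

### Proof of Lemma 4.3

Let $F_t$ be the objective minimized by $x_t$. Put $V_t=\min_{\mathcal Y}(F_t+\langle\hat\ell_t,\cdot\rangle)$ and $V_0=\min_{\mathcal Y}\Psi/\eta$. Then $F_t(x_t)\ge V_{t-1}+\langle\kappa_t,x_t\rangle$.

The minimizer $x_t$ is strictly positive. Its optimality gives $F_t(x)\ge F_t(x_t)+D(x,x_t)/\eta$ on $\mathcal Y$, where $D$ is the Bregman divergence of $\Psi$. Hence
$$V_t\ge V_{t-1}+\langle\kappa_t+\hat\ell_t,x_t\rangle-\max_{x\ge0}\Big\{\langle\hat\ell_t,x_t-x\rangle-\frac{D(x,x_t)}\eta\Big\}.$$
With $z_i=\eta\hat\ell_{t,i}/\omega_i\ge-1$, the maximum equals
$$\frac1\eta\sum_i\omega_ix_{t,i}(e^{-z_i}-1+z_i)\le\frac1\eta\sum_i\omega_ix_{t,i}z_i^2.$$
Sum over $t$. Since $\Psi\le0$, we have $V_T\le\sum_t\langle\kappa_t+\hat\ell_t,x^*\rangle$, which completes the proof. ∎

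### Proof of Corollary 4.5

*(a)* Under competence, replacing a weight by its absolute value cannot increase the error. So fix $w\ge0$. By Theorem 4.4, it suffices to find $w'\in[0,\tau]^K$ with $\|w'\|_2\le1$, depending only on $w$, such that
$$\psi(\langle w',\gamma\rangle)\le\mathrm{err}(w)+O(\tau)\qquad\text{for all }\gamma\in[0,\tau^2]^K.$$

Let $b=\tau/\sqrt2$. By Pinsker's inequality, replacing at most $b^{-2}$ votes by fair coins changes the law of the votes by $O(\tau)$ in total variation. If $w$ has at most $b^{-2}$ nonzero entries, we may therefore take $w'=0$.

Otherwise, rescale $w$ so that $\sum_j\min\{w_j,b\}^2=1$. Let $H=\{j:w_j>b\}$ and $h=|H|\le b^{-2}$. Let $u$ be $w$ with its entries in $H$ set to zero, and replace the votes in $H$ by coins. The margin becomes $U+V$, where $U$ is the symmetric contribution of $H$ and $V=\sum_ju_jyZ_j$.

Suppose $\|u\|_2^2\ge1/2$. Take $w'=u/\|u\|_2$ and $m=\langle w',\gamma\rangle$. The variance of $V/\|u\|_2$ lies in $[1-\tau^4,1]$, so Berry–Esseen gives
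$$\mathbb P(U+V<0)\ge\mathbb E\psi(m+U/\|u\|_2)-O(\tau).$$
This suffices, because $\psi(m+z)+\psi(m-z)\ge2\psi(m)$ for all $m\ge0$ and all $z$.

Suppose instead $\|u\|_2^2<1/2$, so that $hb^2>1/2$. Take $w'=\sqrt2\,u$. Generate each vote outside $H$ by letting the expert know the label with probability $\gamma_j$ and toss a coin otherwise. Given who knows, $V=z+V_0$ with $z\ge0$ and $V_0$ symmetric. The conditional error is at least $\frac12-\frac12\mathbb P(|U+V_0|\le z)$.

By Erdős (1945), the probability that $U$ lies in a given interval of length $2z$ is at most the sum of the $\lfloor z/b\rfloor+1$ largest point probabilities of $\mathrm{Bin}(h,1/2)$. By Berry–Esseen, this sum is at most $1-2\psi(\sqrt2z)+O(\tau)$. So the error is at least $\mathbb E\psi(\sqrt2z)-O(\tau)$. Jensen's inequality and $\mathbb Ez=\langle u,\gamma\rangle$ finish the proof.

*(b)* Run PIVOT on the prices $0,1/N,\dots,(N-1)/N$ with $N=\lceil4L^{2/3}T^{1/3}\rceil$. Rounding the comparator's payments down does not increase them, and it changes $m_t^*$ by at most $2L\sqrt K/N$. Since $\psi$ is $1$-Lipschitz, Theorem 4.4 gives regret $\tilde O(\sqrt{KNT})+O(LT\sqrt K/N+\tau T)$.

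*(c)* Write $(c^\pi,w^\pi)$ for the output of $\pi$ on the current context. Apply Lemma 4.3 on the simplex over $\Pi$, with $\omega\equiv1$ and
$$\kappa_t(\pi)=\lambda\|c^\pi\|_1,\qquad\hat\ell_t(\pi)=\sum_jw_j^\pi A_{t,j}(c_j^\pi)\ge-M^2\sqrt K.$$
Each expert receives its price and weight from its own independently drawn policy. The rest of Algorithm 1 is unchanged.

The proof of Lemma 4.2 applies to the resulting sampling distributions, because it does not use the grid $\mathcal V$. By Cauchy–Schwarz, $\hat\ell_t(\pi)^2\le\sum_jA_{t,j}(c_j^\pi)^2$, so (2) still bounds the variance term. Theorem 4.4 therefore holds with $\ln(3|\Pi|)$ in place of $\ln(2KN)$. Take $\delta=1/(2K)$ and $\beta=\sqrt{KN\ln(3|\Pi|)/T}$. ∎

### Proof of Theorem 5.1

We adapt the argument of Auer et al. (2002). Draw the labels uniformly and let $\gamma=\frac1{10}\sqrt{N/T}$. Each expert has an independent uniformly random *good* price. Its advantage is $\gamma$ at that price and zero elsewhere.

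Fix an expert and compare with the process in which this expert always guesses. Each use of its good price contributes at most $\gamma^2$ to the relative entropy. By Pinsker's and Jensen's inequalities, the expected fraction of rounds in which it is paid its good price is at most
$$1/N+\gamma\sqrt{T/(2N)}<1/3.$$

If $h$ experts receive their good price, the laws of the votes under the two labels have Hellinger affinity $(1-\gamma^2)^{h/2}$. Their total variation distance is thus at most $\gamma\sqrt h$. By concavity, the learner's average error is at least $\frac12-\frac12\gamma\sqrt{K/3}$.

Since $K\gamma^2\le0.01$, simple majority at the good prices has error
$$\frac12-\frac12\int_0^\gamma K\binom{K-1}{(K-1)/2}2^{1-K}(1-s^2)^{(K-1)/2}\,ds\le\frac12-0.35\,\gamma\sqrt K.$$
The expected regret is at least $0.06\,\gamma\sqrt K\,T$. Some fixed labels and good prices attain this value.

For continuous payments, space $N=\lceil4L^{2/3}T^{1/3}\rceil$ prices evenly in $[0,1]$ and interpolate linearly. The slope is at most $\gamma N/2\le L$. An intermediate payment can be simulated by randomized rounding, so the same bound applies. ∎

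### Proof of Theorem 5.2

We use the following consequence of Berman and Karpinski (1999). There are rational constants $u_0,\Delta>0$ for which it is NP-hard to distinguish two kinds of cubic graphs, with parallel edges allowed.

- YES: some two-coloring leaves at most a fraction $u_0$ of the edges monochromatic.
- NO: every two-coloring leaves at least a fraction $u_0+\Delta$ monochromatic.

Take such a graph on $n$ vertices. Replace each vertex by $n^4$ copies and each edge by a complete bipartite graph. The result is regular, with an even number $R=n^5$ of vertices and at least $R^{1.8}$ edges, of multiplicity at most three. Its optimal fraction is unchanged, as one sees by selecting a random copy of every vertex.

There are $R$ blocks of experts, each a copy of the vertex set, and one extra expert who always guesses. "Majority" below refers to these $R^2+1$ experts. Add further guessing experts until $K=\lfloor(R^2+1)^{1/(2a)}\rfloor$. Then majority lies in $\mathcal W_\tau$, and $\tau=O(1/R)$.

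Each task has a uniform label. Independently in every block, draw a uniform edge and one of the two prices uniformly. The two endpoints have advantage $1/2$ at that price, and all other advantages are zero. A payment vector two-colors each block. Let $u_i$ be the monochromatic fraction in block $i$.

*The error of majority.* An expert with advantage $1/2$ can be viewed as knowing the label with probability $1/2$ and guessing otherwise. The number $X_i$ of knowing experts in block $i$ equals $0,1,2$ with probabilities
$$\tfrac12+\tfrac{u_i}8,\qquad\tfrac12-\tfrac{u_i}4,\qquad\tfrac{u_i}8.$$
Let $h(s)$ be the error of majority when $s$ experts know the label. Then
$$d(s):=h(s)-h(s+1)=\frac12\binom{R^2-s}{R^2/2}2^{-(R^2-s)},\qquad d(s)-d(s+1)=\frac{s\,d(s)}{R^2-s}.$$
For $s\le2R$, this gives $d(s)=\Theta(1/R)$ and $d(s)-d(s+1)=\Theta(s/R^3)$.

The error of majority is $F(u)=\mathbb Eh(\sum_iX_i)$. The sum $X_{-i}=\sum_{k\ne i}X_k$ is at most $2R$ and has mean $(R-1)/2$, so
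$$\partial_iF=\tfrac18\,\mathbb E[d(X_{-i})-d(X_{-i}+1)]=\Theta(R^{-2}).$$
Put $F_0=F(u_0,\dots,u_0)$, which is computable in polynomial time. In the YES case some payments have $F\le F_0$. In the NO case all payments have $F\ge F_0+\Omega(1/R)$.

*No aggregation rule does much better.* Fix the payments. Given the label $y$, the votes $z$ in block $i$ have density $1+yB_i+Q_i\in[1/4,9/4]$ with respect to the uniform law. Here
$$B_i=\frac1{2R}\sum_jz_j,\qquad Q_i=\frac18\,\mathbb E_{\{j,j'\}}\big[\mathbb 1[c_j=c_{j'}]\,z_jz_{j'}\big],$$
where the sum runs over the block and the expectation is over a uniform edge.

Under the uniform law, $\|B_i\|_6=O(R^{-1/2})$ and $\|Q_i\|_2\le R^{-0.9}$. Bonami's lemma for quadratic polynomials gives $\|Q_i\|_4\le3\|Q_i\|_2$ (O'Donnell, 2014, Chapter 9).

Half the log-likelihood ratio of the two labels is
$$\Lambda=\sum_i\operatorname{artanh}\frac{B_i}{1+Q_i}=B+\xi,\qquad B=\sum_iB_i,\qquad\xi=\sum_i\xi_i.$$
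Each $\xi_i$ is odd in $z$. Because the densities are bounded away from zero, $|\xi_i|=O(|B_i||Q_i|+|B_i|^3)$. Given $y=1$, it follows that
$$\mathbb E\xi_i^2=O(R^{-2.8}),\qquad\mathbb E\xi_i=\mathbb E_{\rm unif}[\xi_iB_i]=O(R^{-1.9}).$$
The blocks are independent, so $\mathbb E\xi^2=O(R^{-1.8})$. At least $R^2-2R$ votes are fair coins, so $\mathbb P(|B|\le\theta)=O(\theta+1/R)$ for all $\theta>0$. The case $y=-1$ is symmetric.

The Bayes rule is $\operatorname{sign}\Lambda$, and disagreeing with it costs $|\tanh\Lambda|$ in conditional error. Since $R^2$ is even, majority equals $\operatorname{sign}B$ whenever $B\ne0$. A disagreement therefore forces $|B|\le|\xi|$ and $|\Lambda|\le|\xi|$. Taking $\theta=R^{-0.6}$, the excess error of majority is at most
$$\mathbb E\big[|\xi|\,\mathbb 1[|B|\le|\xi|]\big]\le\theta\,\mathbb P(|B|\le\theta)+\mathbb E\xi^2/\theta=O(R^{-1.2}).$$

*The reduction.* Run the learner on $T(K)$ independent tasks. In the YES case its expected error rate is at most $F_0+\varepsilon_0\tau$.

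In the NO case, the current task is independent of the current payments and of the history. The error in every round is therefore at least $F_0+\Omega(1/R)-O(R^{-1.2})$.

For small $\varepsilon_0$ and large $n$, the two rates differ by $\Omega(1/R)$. Averaging $O(R^2)$ independent runs distinguishes them with probability at least $2/3$. ∎

### Proof of Theorem 5.3

Let $\gamma=K^{-1/2}$ and split the experts into $d$ equal groups. Each round independently draws a uniform label and signs $\sigma_{b,c}$ for $b\in[d]$ and $c\in\mathcal C$. Experts in group $b$ have advantage $\gamma\sigma_{b,c}$ at price $c$.

Under $P_0$ the signs are uniform. The votes are then independent of the label, and every learner errs with probability $1/2$. For $a\in\mathcal C^d$, let $P_a$ give the signs density $1+\frac s2\prod_b\sigma_{b,a_b}$, where $s\in\{-1,1\}$ is chosen below.

Fix the payments in one round, and let $k_{b,c}$ count the experts in group $b$ who are paid $c$. The likelihood ratio of the observation is
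$$1+\frac s2\prod_br_b,\qquad r_b=\mathbb E_0[\sigma_{b,a_b}\mid y,Z].$$
Under $P_0$ the $r_b$ are independent and symmetric. Let $P_\pm$ be the laws of the $k=k_{b,a_b}$ relevant votes, given the label and $\sigma_{b,a_b}=\pm1$. Then
$$\mathbb E_0r_b^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-\gamma^2)^{k/2}\le2k\gamma^2.$$
Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the round contributes at most $\frac14\prod_b(2\gamma^2k_{b,a_b})$ to $\mathrm{KL}(P_0\|P_a)$. Averaged over $a$, this equals $\frac14(2/(dN))^d\le N^{-d}$. By the chain rule and Pinsker's inequality, for some $a$ the learner's average error is at least $\frac12-\sqrt{TN^{-d}}$.

Now pay $a_b$ to group $b$ and use simple majority. As $K\to\infty$, its error under $P_a$ tends to
$$\frac12+\frac s2\,\mathbb E\Big[\sigma_1\cdots\sigma_d\,\psi\Big(\frac1d\sum_b\sigma_b\Big)\Big],$$
where the $\sigma_b$ are uniform signs. Using $\psi(x)=\frac12-\frac1\pi\int_0^\infty e^{-\theta^2/2}\theta^{-1}\sin(\theta x)\,d\theta$, the last expectation equals
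$$\pm\frac1\pi\int_0^\infty e^{-\theta^2/2}\,\theta^{-1}\sin^d(\theta/d)\,d\theta.$$
This is nonzero, because the integrals over successive intervals of length $\pi d$ alternate in sign and strictly decrease in size.

Choose $s$ and $\varepsilon_d$ so that the error of majority is at most $\frac12-2\varepsilon_d$ for large $K$. For $T\le\varepsilon_d^2N^d$ the expected regret is then at least $\varepsilon_dT$, and some fixed sequence attains it. ∎

### Proof of Theorem 6.1

A vote with random tie-breaking is the average of two votes without ties, obtained by perturbing one weight in opposite directions. A vote without ties has integer weights $a$ with $\|a\|_1\le W=2^{O(K\ln 2K)}$ (Muroga et al., 1961). It thus suffices to compete with a class $\Pi$ of pairs $(c,a)$ with $\ln|\Pi|=\mathrm{poly}(K,\ln N)$.

Fourier expansion modulo $2W+1$ gives $\mathbb 1[s<0]=\sum_\theta b_\theta e^{i\theta s}$ for integers $|s|\le W$, with $\sum_\theta|b_\theta|\le B=O(\ln W)$. Hence
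$$\mathrm{err}_t(c,a)=\sum_\theta b_\theta\prod_j\big(\cos(\theta a_j)+i\gamma_{t,j}(c_j)\sin(\theta a_j)\big).$$
Let $D_\theta=\sum_j\sin^2(\theta a_j)$. As $|\gamma_{t,j}|\le1/2$, the product has modulus at most $e^{-3D_\theta/8}$. For $\varepsilon\in(0,1]$, discarding the terms with $D_\theta>3\ln(1/\varepsilon)$ changes the sum by at most $B\varepsilon$.

Suppose the learner pays independent uniform prices. Replace $\gamma_{t,j}(c_j)$ by $N\,\mathbb 1[c_{t,j}=c_j]\,y_tZ_{t,j}$. By independence, each retained product is estimated without bias, with second moment at most $e^{ND_\theta}\le\varepsilon^{-3N}$. The real part of the resulting sum has second moment at most $B^2\varepsilon^{-3N}$. Clipping it to $[-U,U]$ with $U=B\varepsilon^{-3N-1}$ adds bias at most $B\varepsilon$.

In each round, explore in this way with probability $\varepsilon$, and otherwise follow exponential weights on $\Pi$. The loss given to $(c,a)$ is $\lambda\|c\|_1$, plus the clipped estimate divided by $\varepsilon$ in exploration rounds. The standard bound for exponential weights gives regret
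$$O\Big((B+\lambda K)\,\varepsilon T+(U/\varepsilon+\lambda K)\sqrt{T\ln|\Pi|}\Big).$$
Take $\varepsilon=T^{-1/(6N+6)}$. ∎
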